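# Sharp Limits on Finite-Frequency Gain Bounds via Linear System Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gain of a linear system over a frequency band can be bounded by mapping the system linearly to a stable one whose $H_\infty$-norm dominates that gain. The parameterized frequency-dependent balanced truncation of Du and Benner rests on such a mapping. We determine how accurate this approach can be made. We consider all linear mappings into stable finite-dimensional systems that give a valid bound at every order, with no limit on the size of the mapped system. On complex systems of order at most $n\ge3$ with no pole in the band, the least possible worst-case overestimation factor is exactly $2n+1$. For real systems and a low-frequency band it is $n+O(\ln n)$. On stable systems the factor $\frac2\pi\ln n+8$ is attainable, and no fixed mapping has a smaller leading constant. This logarithmic lower bound persists when the poles are confined to any nonempty open set. The optimal mappings come from the classical Faber transform. For complex-linear mappings with finite factors, we also prove linear and logarithmic losses in the resulting model reduction error bounds.

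## I. Introduction

### A. Problem Formulation

Let $G(s)=C(sI-A)^{-1}B+D$ have no pole on the band $s=\jmath\omega$, $|\omega-\varpi_c|\le\varpi_d$. We normalize by writing

$$g(x)=G(\jmath\varpi_c+\jmath\varpi_dx),\qquad \Omega=[-1,1],\qquad \|g\|_\Omega=\max_{x\in\Omega}\sigma_{\max}(g(x)).$$

Stable poles then lie in $\operatorname{Im}x>0$. The low-frequency (LF) case is $\varpi_c=0$.

Finite-frequency model order reduction seeks a model $g_r$ of order $r$ for which $\|g-g_r\|_\Omega$ is small. In the parameterized frequency-dependent (PFD) method of Du and Benner [1], a linear mapping $\mathscr M$ turns $g$ into a stable discrete-time system. Balanced truncation of that system gives

$$\|g-g_r\|_\Omega\ \le\ \|\mathscr Mg-\mathscr Mg_r\|_\infty\ \le\ 2\sum_{i>r}\sigma_i(\mathscr Mg),\tag{1}$$

where the $\sigma_i$ are Hankel singular values. The second inequality is classical [2], [3]. The first is the PFD bounded real lemma, which its authors note is conservative. We ask how much of this conservatism a better mapping could remove.

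### B. Literature Review

The generalized KYP lemma [4] characterizes the in-band gain exactly. The appeal of a system mapping is that it makes entire-frequency tools available instead. Related constructions include frequency weighting [2] and the frequency-dependent extended systems of [5]. Conformal maps have more recently been used to balance systems with poles in general domains [6].

In approximation theory, the Faber transform carries rational functions between a disc and another set without raising their degree [7]. For an interval, the same passage to Chebyshev coefficients underlies the real Carathéodory–Fejér method [8]. Bounded invertibility of the transform is studied in [9]. Bounds for the analytic part of a meromorphic function that are linear in the number of poles go back to [10], and the logarithmic bound for a single multiple pole goes back to Landau [11]. Our upper bounds follow this line of work.

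Those results concern particular operators. We know of no earlier lower bound that covers every linear mapping. The nearest analogue is the minimality of the Fourier projection [12], which is proved by averaging over translations. Our mappings need have no symmetry, and we use instead the analytic dependence of the mapped poles on the original ones.

### C. Contributions and Structure

Let $\kappa_n$ be the worst ratio $\|\mathscr Mg\|_\infty/\|g\|_\Omega$ over systems of order at most $n$. For linear mappings into stable finite-dimensional systems that give a valid bound at all orders, we prove the following.

| Class of systems | Every mapping satisfies | One mapping satisfies |
|---|---|---|
| Complex, no pole in the band | $\kappa_n\ge2n+1$ for $n\ge3$ | $\kappa_n\le2n+1$ |
| Real LF, no pole in the band | $\kappa_n\ge n-2$ for $n\ge6$ | $\kappa_n\le n+\frac2\pi\ln n+8$ |
| Stable, complex or real LF | $\limsup\kappa_n/\ln n\ge\frac2\pi$ | $\kappa_n\le\frac2\pi\ln n+8$ |

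The lower bounds are the main contribution. Section II defines the class of mappings and proves the upper bounds. Section III proves the lower bounds, and Section IV applies them to model reduction. Section V shows that the upper type PFD bound is arbitrarily conservative at order three, even with its best parameter. It also shows that the lower bounds fail if the mapped system may be unstable or infinite-dimensional. Section VI concludes.

**Notation.** $\mathbb D$ is the open unit disc and $\mathbb T$ its boundary. We use the delay variable $z$, so a discrete-time system is stable if it has no pole in $\overline{\mathbb D}$. The space $\mathcal A$ consists of the matrix functions of a fixed size that are holomorphic in $\mathbb D$ and continuous on $\overline{\mathbb D}$. The norm $\|\cdot\|_\infty$ is the supremum of the spectral norm over $\overline{\mathbb D}$. Order means McMillan degree.

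## II. System Mappings and Bounded Real Lemmas

### A. Bounding Mappings

For a nonempty open set $U\subset\mathbb C\setminus\Omega$, let $\mathcal R(U)$ be the space of proper scalar rational functions with complex coefficients and poles in $U$.

**Definition 2.1.** A *bounding mapping* on $\mathcal R(U)$ is a complex-linear map $\mathscr M:\mathcal R(U)\to\mathcal A$ such that, for every $g$, the function $\mathscr Mg$ is rational and

$$\|g\|_\Omega\le\|\mathscr Mg\|_\infty.\tag{2}$$

Its *conservatism* $\kappa_n\in[1,\infty]$ is the supremum of $\|\mathscr Mg\|_\infty/\|g\|_\Omega$ over nonzero $g$ of order at most $n$.

In the LF case, $G$ is real exactly when $g=g^\#$, where $g^\#(x)=\overline{g(-\bar x)}$. If $U$ is invariant under $x\mapsto-\bar x$, a *real bounding mapping* is a real-linear map with the same properties, defined only on the real systems in $\mathcal R(U)$.

**Remark 2.2.** Put $R=(\rho^2+\varpi_d^2)^{1/2}$. The upper type PFD mapping of [1], multiplied by the factor $R$ in its bounded real lemma, is

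$$G\mapsto G(\rho+\jmath\varpi_c-Rz).\tag{3}$$

For fixed $\rho$, it is a bounding mapping on the systems with no pole in the disc $|s-\rho-\jmath\varpi_c|\le R$. Definition 2.1 also covers block diagonal combinations of such mappings for subbands, and multiplication of stable systems by a stable filter with gain at least one in the band. Continuous-time mapped systems are included through the bilinear transform. Lower bounds for scalar systems pass to multivariable systems by restriction to one entry.

### B. The Faber Mapping

Expand

$$f(z):=g\!\left(\tfrac12(z+z^{-1})\right)=a_0+\varphi(z)+\varphi(z^{-1}),\qquad\varphi(z)=\sum_{i\ge1}a_iz^i,$$

on $\mathbb T$, and set $\mathscr Jg=a_0+2\varphi$. This is a normalization of the inverse Faber transform of $\Omega$. It is the unique element of $\mathcal A$ satisfying

$$\mathscr Jg(z)+\mathscr Jg(z^{-1})=2f(z),\qquad z\in\mathbb T.\tag{4}$$

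Suppose $g(x)=D+C(xI-X)^{-1}B$. Let $Z$ be the Schur stable matrix function of $X$ with $Z+Z^{-1}=2X$. Then

$$\mathscr Jg(z)=D-2CZ(I-Z^2)^{-1}(I+zZ)(I-zZ)^{-1}B.$$

Thus $\mathscr Jg$ is stable and has no more states than $g$. For real LF systems, $\mathscr Jg(\jmath z)$ has real coefficients.

**Theorem 2.3.** *Let $g$, possibly multivariable, have order at most $n\ge1$ and no pole on $\Omega$. Count its poles, with multiplicity, in each open half-disc $\{|x|<1,\ \pm\operatorname{Im}x>0\}$, and let $k$ be the smaller count. Then*

$$\|g\|_\Omega\le\|\mathscr Jg\|_\infty\le\min\left\{2n+1,\ 4k+\tfrac2\pi\ln n+8\right\}\|g\|_\Omega.$$

*In particular, $k=0$ for stable systems.*

**Proof.** The left inequality follows from (4). Let $\|g\|_\Omega=1$. After replacing $x$ by $-x$ if necessary, $k$ counts the poles in the lower half-disc.

For $-1<c<1$, the substitution $z\mapsto(z+c)/(1+cz)$ commutes with $z\mapsto1/z$. It corresponds to $x\mapsto(x+c')/(1+c'x)$ with $c'=2c/(1+c^2)$, which preserves $\Omega$, the half-discs and the order. It may move a pole to $x=\infty$, which the argument below permits. By (4), $\mathscr J$ commutes with these substitutions. They carry $\pm\jmath$ to every point of $\mathbb T\setminus\{\pm1\}$, so it suffices to bound $\mathscr Jg(\pm\jmath)$.

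The function $f$ has at most $n$ poles $\alpha_i$ in $\mathbb D$. Suppose that $\Theta$ is scalar, that $\Theta$ and $f\Theta$ are holomorphic near $\overline{\mathbb D}$, and that $\Theta(z)=1$ at some $z\in\mathbb T$. Cauchy's formula on circles of radius tending to one gives

$$\varphi(z^{-1})=\frac1{2\pi\jmath}\int_{\mathbb T}f(\zeta)\frac{1-\Theta(\zeta)}{z-\zeta}\,d\zeta.\tag{5}$$

Put $w=(\jmath-\zeta)/(\jmath+\zeta)$. Then $\mathbb D$ becomes $\operatorname{Re}w>0$, the circle becomes $w=\jmath\tau$, and

$$\frac{d\zeta}{\jmath-\zeta}=-\frac{dw}{w(1+w)},\qquad\frac{d\zeta}{\jmath-\zeta}-\frac{d\zeta}{-\jmath-\zeta}=-\frac{dw}w.$$

Let $w_i$ correspond to $\alpha_i$ and define

$$\theta_i=\frac{(w-w_i)(w-\bar w_i)}{(w+w_i)(w+\bar w_i)}=1-\frac{4w\operatorname{Re}w_i}{(w+w_i)(w+\bar w_i)}.$$

This function is unimodular on $\mathbb T$ and equals one at $\zeta=\pm\jmath$. The Cauchy–Schwarz inequality gives

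$$\frac1{2\pi}\int_{\mathbb R}|1-\theta_i|\,\frac{d\tau}{|\tau|}\le2.$$

Take $\Theta=\prod\theta_i$ in (5), subtract the formulas for $z=\pm\jmath$, and use $|1-\Theta|\le\sum|1-\theta_i|$. We get $\|\varphi(\jmath)-\varphi(-\jmath)\|\le2n$. Since $\mathscr Jg(\pm\jmath)=f(\jmath)\pm(\varphi(\jmath)-\varphi(-\jmath))$, the bound $2n+1$ follows.

For the other bound, note that a pole with $|\alpha_i-\jmath|<\frac12$ comes from the lower half-disc. Let $\Theta_1$ be the product of the at most $k$ corresponding $\theta_i$. For each remaining pole, let $b_i$ be its Blaschke factor, normalized by $b_i(\jmath)=1$. Set

$$\Theta_2=\frac\delta{\delta+w}\prod b_i,\qquad\delta=\frac1{16n}.$$

For $|\tau|\le\delta$ we have $|b_i-1|\le8|\zeta-\jmath|\le16|\tau|$, and hence $|1-\Theta_2|\le2|\tau|/\delta$. Elsewhere $|1-\Theta_2|\le1+\delta/|\tau|$. Formula (5) with $z=\jmath$ and $\Theta=\Theta_1\Theta_2$ yields

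$$\|\varphi(-\jmath)\|\le2k+\tfrac1\pi\big(3+\operatorname{arsinh}(16n)\big)\le2k+\tfrac1\pi(\ln n+6.5).$$

Finally, $\|a_0\|\le1$ and (4) give $\|\mathscr Jg(\pm\jmath)\|\le3+2\|\varphi(-\jmath)\|$. ∎

**Corollary 2.4.** *For $U=\mathbb C\setminus\Omega$ there is a real bounding mapping with $\kappa_n\le n+\frac2\pi\ln n+8$.*

**Proof.** A real system has $|g(-x)|=|g(x)|$ on $\Omega$, so we may apply $\mathscr J$ to $g((x+1)/2)$. At most $n/2$ poles of $g$ have positive real part. Hence $k\le n/4$ for the rescaled system. ∎

## III. Lower Bounds for All Linear Mappings

Stable and unstable modes can nearly cancel in the band. We show that, near almost every frequency, their images concentrate at different points of $\mathbb T$ and so cannot cancel.

Put $\Omega_0=(\frac14,\frac34)$. For real $t$ and real $y\ne0$, write

$$e_\lambda(x)=\frac1{x-\lambda},\qquad p_{t,y}(x)=-\jmath y\,e_{t+\jmath y}(x)=\frac y{y+\jmath(x-t)}.$$

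The mode $p_{t,y}$ is stable for $y>0$ and unstable for $y<0$. On the real line, $|p_{t,y}|\le p_{t,y}(t)=1$.

### A. Separation of the Mapped Poles

We use two classical facts.

- **Kronecker's theorem** [13, Ch. XV]. A series $\sum f_iz^i$ is rational exactly when its Hankel matrix $(f_{i+l})_{i,l\ge0}$ has finite rank $K$. In that case the leading $K\times K$ minor is nonzero, and the shortest linear recurrence for $(f_i)$ has length $K$.
- **Boundary values** [14, Ch. II]. A bounded holomorphic function in a half-plane has vertical boundary limits almost everywhere. They are nonzero almost everywhere unless the function vanishes identically.

**Lemma 3.1.** *Let $F:\mathbb C\setminus\Omega\to\mathcal A$ be holomorphic, with $F(\lambda)$ rational for all $\lambda$ in a nonempty open set. Then, for some $K$,*

$$Q(\lambda,z)F(\lambda)(z)=P(\lambda,z),\qquad Q(\lambda,z)=\prod_{i=1}^K(1-\phi_i(\lambda)z),\qquad|\phi_i(\lambda)|\le1,$$

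*where $P$ and $Q$ are polynomials in $z$ of degree at most $K$ with coefficients holomorphic in $\lambda$. For almost every $t\in\Omega_0$, the limits*

$$Q_\pm(z)=\lim_{y\downarrow0}Q(t\pm\jmath y,z)$$

*exist and have no common zero in $\overline{\mathbb D}$.*

**Proof.** Consider one entry $\sum f_i(\lambda)z^i$ of $F$. Some integer bounds its Hankel rank for uncountably many $\lambda$. All larger minors then vanish identically, because $\mathbb C\setminus\Omega$ is connected. So the entry is rational for every $\lambda$. Being bounded on $\mathbb D$, it has no pole in $\overline{\mathbb D}$.

Let $K$ be the largest rank that occurs. The leading minor of size $K$ vanishes only on a discrete set. Off that set, Cramer's rule gives holomorphic functions $q_l$ with

$$f_{i+K}+q_1f_{i+K-1}+\dots+q_Kf_i=0,\qquad i\ge0.$$

Set $Q=1+q_1z+\dots+q_Kz^K$. The recurrence is shortest, so the zeros of $Q$ are poles of the entry, and $|\phi_i|<1$. The $q_l$ are therefore bounded and extend holomorphically across the discrete set. Multiplying the denominators of all entries gives the first assertion, with $|\phi_i|<1$ off a discrete set.

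The coefficients of $Q$ are bounded, so $Q_\pm$ exist almost everywhere. For $\operatorname{Im}\lambda>0$, consider

$$\Delta(\lambda)=\prod_{i,l}\left(1-\phi_i(\lambda)\overline{\phi_l(\bar\lambda)}\right).$$

By symmetry in each set of roots, $\Delta$ is a polynomial in the $q_i(\lambda)$ and $\overline{q_l(\bar\lambda)}$. It is thus bounded and holomorphic, and it is nonzero off a discrete set. Its boundary value is nonzero for almost every $t$.

If $Q_+$ and $Q_-$ had a common zero $z\in\overline{\mathbb D}$, then $1/z$ would occur among the limiting $\phi_i$ on both sides. It would have modulus one, and the boundary value of $\Delta$ would vanish. ∎

For such a $t$, define

$$X_+=\{z\in\overline{\mathbb D}:|Q_+(z)|\le|Q_-(z)|\},\qquad X_-=\overline{\mathbb D}\setminus X_+,$$

and let $\chi=\pm1$ on $X_\pm$. By compactness, **$Q_+$ is bounded away from zero on $X_-$, and $Q_-$ is bounded away from zero on $X_+$.** Neither vanishes in $\mathbb D$.

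### B. Systems with Arbitrary Poles

An *averaging sequence* $\langle\cdot\rangle_\nu$ is a sequence of finite convex combinations over a parameter $\varepsilon$, the $\nu$th using only values in $(0,1/\nu]$.

**Lemma 3.2.** *Let $\mathscr M$ be a bounding mapping on $\mathcal R(\mathbb C\setminus\Omega)$ with $\kappa_3<\infty$, and let $Y\subset\mathbb R\setminus\{0\}$ be finite. Lemma 3.1 applies to $F(\lambda)=\mathscr Me_\lambda$. Moreover, there are $t\in\Omega_0$ and an averaging sequence such that, for each $y\in Y$,*

$$\mathscr M\langle p_{t,\varepsilon y}\rangle_\nu\to0$$

*pointwise in $\mathbb D$, uniformly on $X_-$ if $y>0$, and uniformly on $X_+$ if $y<0$.*

**Proof.** The function

$$\frac{e_{\lambda+h}-e_\lambda}h-e_\lambda^2=h\,e_\lambda^2e_{\lambda+h}$$

has order three and norm $O(|h|)$. Hence $F$ is holomorphic.

Since $\|F(\lambda)\|_\infty\le\kappa_1/|\operatorname{Im}\lambda|$, each scalar coefficient $a(\lambda)$ of $P$ is $O(1/|\operatorname{Im}\lambda|)$. The functions $t\mapsto y\,a(t+\jmath y)$ are therefore uniformly bounded. Moving the path of integration to height $\pm1$ shows that their integrals over subintervals of $\Omega_0$ are $O(|y|\ln(1/|y|))$. They thus tend weakly to zero in $L^2(\Omega_0)$ as $y\to0$.

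Apply Mazur's lemma to all coefficients and all $y\in Y$ at once. It gives an averaging sequence with

$$\langle\varepsilon y\,P(t+\jmath\varepsilon y,\cdot)\rangle_\nu\to0$$

in $L^2(\Omega_0)$, and hence almost everywhere along a subsequence. Fix a $t$ at which this convergence and Lemma 3.1 both hold. Taking the sign of $y$, we have

$$Q_\pm\mathscr Mp_{t,\varepsilon y}=-\jmath\varepsilon y\,P(t+\jmath\varepsilon y,\cdot)+\big(Q_\pm-Q(t+\jmath\varepsilon y,\cdot)\big)\mathscr Mp_{t,\varepsilon y}.$$

The last term tends uniformly to zero because $\|\mathscr Mp_{t,\varepsilon y}\|_\infty\le\kappa_1$. Average and divide by $Q_\pm$. ∎

**Theorem 3.3.** *Every bounding mapping on $\mathcal R(\mathbb C\setminus\Omega)$ satisfies $\kappa_n\ge2n+1$ for all $n\ge3$. The mapping $\mathscr J$ attains equality.*

**Proof.** Assume $\kappa_n<\infty$. We use widely separated poles, as in the classical tightness examples for balanced truncation [2], [3]. Fix $0<\eta<1$ and let $y_k=(-1)^{n-k}\eta^k$ for $1\le k\le n$. Apply Lemma 3.2 to $Y=\{\pm y_k\}$.

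The functions

$$g_\varepsilon^\pm=\prod_{k=1}^n(1-2p_{t,\pm\varepsilon y_k})=1+\sum_{k=1}^nc_k\,p_{t,\pm\varepsilon y_k}$$

have order $n$ and modulus one on the real line. Their coefficients

$$c_k=-2\prod_{l\ne k}\frac{y_k+y_l}{y_k-y_l}$$

do not depend on $t$, $\varepsilon$ or the sign, and $c_k\to2(-1)^k$ as $\eta\to0$.

Join the stable part of $g^+_\varepsilon$ to the unstable part of $g^-_\varepsilon$:

$$h_\varepsilon=1+\sum_{y_k>0}c_k\,(p_{t,\varepsilon y_k}+p_{t,-\varepsilon y_k}).$$

Then $h_\varepsilon(t)=1+2\gamma$, where $\gamma=\sum_{y_k>0}c_k$. The difference $h_\varepsilon-g_\varepsilon^+$ contains only unstable modes, while $h_\varepsilon-g_\varepsilon^-$ contains only stable modes. By Lemma 3.2,

$$\mathscr M\langle h_\varepsilon-g_\varepsilon^\pm\rangle_\nu\to0\quad\text{uniformly on }X_\pm.\tag{6}$$

Convexity gives $\|\mathscr M\langle g_\varepsilon^\pm\rangle_\nu\|_\infty\le\kappa_n$. Since $X_+\cup X_-=\overline{\mathbb D}$, inequality (2) yields

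$$|1+2\gamma|\le\|\mathscr M\langle h_\varepsilon\rangle_\nu\|_\infty\le\kappa_n+o(1).$$

Let $\nu\to\infty$ and then $\eta\to0$. We have $\gamma\to n$ for even $n$ and $\gamma\to-(n+1)$ for odd $n$. In both cases $|1+2\gamma|\to2n+1$. Equality for $\mathscr J$ follows from Theorem 2.3. ∎

### C. Stable Systems and Restricted Poles

The mapping (3) is defined only when the poles avoid a disc. The next theorem allows any restriction of this kind. Stability is the case $U=\{\operatorname{Im}x>0\}$.

**Theorem 3.4.** *For every nonempty open $U\subset\mathbb C\setminus\Omega$, every bounding mapping on $\mathcal R(U)$ satisfies*

$$\limsup_{n\to\infty}\frac{\kappa_n}{\ln n}\ge\frac2\pi.$$

*If $\kappa_n=O(\ln n)$, then in fact $\kappa_n\ge\frac2\pi\ln n-\frac4\pi\ln\ln n-O(1)$.*

**Proof.** It suffices to prove the second statement. Constants may depend on $\mathscr M$ and $U$.

*Step 1: continuation to all poles.* Fix $\lambda_0=\frac12(\alpha+\alpha^{-1})\in U$ with $|\alpha|<1$. Let $V_m\subset\mathcal R(U)$ be the space of proper functions with denominator $(x-\lambda_0)^m$. With $b(z)=(z-\alpha)/(1-\bar\alpha z)$, define the Chebyshev-type function

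$$\Pi_m\!\left(\tfrac12(z+z^{-1})\right)=\tfrac12\left(b(z)^{-m}+b(z^{-1})^{-m}\right).$$

It belongs to $V_m$, and $\|\Pi_m\|_\Omega\le1$.

Let $\lambda=\frac12(z+z^{-1})$, $|z|<1$, have distance at least $y\in(0,1]$ from $\Omega$. Then $1-|z|\ge y/3$, so $|b(z)|\le e^{-cy}$ for some $c=c(\alpha)>0$. Also $|b(z^{-1})|>1$. Hence $|\Pi_m(\lambda)|\ge\frac14e^{cmy}$ whenever $cmy\ge1$. For such $m$,

$$e_{\lambda,m}:=e_\lambda\left(1-\frac{\Pi_m}{\Pi_m(\lambda)}\right)\in V_m,\qquad\|e_\lambda-e_{\lambda,m}\|_\Omega\le\frac4y\,e^{-cmy},$$

where $1/\Pi_m(\lambda_0)=0$. Consequently,

$$\|\mathscr Me_{\lambda,m+1}-\mathscr Me_{\lambda,m}\|_\infty\le\frac8y\,\kappa_{m+1}e^{-cmy}.$$

Thus $F(\lambda)=\lim_m\mathscr Me_{\lambda,m}$ exists locally uniformly and is holomorphic on $\mathbb C\setminus\Omega$. For $\lambda\in U$ it equals $\mathscr Me_\lambda$, because $e_\lambda-e_{\lambda,m}$ has order at most $m+1$. So Lemma 3.1 applies.

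Put $\varepsilon_n=(\ln n)^2/n$. Let $\mu$ be a compactly supported complex measure of total variation at most one, with support at distance at least $\varepsilon_n$ from $\Omega$. Write $g=\int e_\lambda\,d\mu$ and $\tilde g=\int e_{\lambda,n}\,d\mu\in V_n$. The estimates above contain the factor $e^{-c(\ln n)^2}$, so, uniformly in $\mu$,

$$\|g-\tilde g\|_\Omega+\left\|\int F\,d\mu-\mathscr M\tilde g\right\|_\infty=O(1/n).\tag{7}$$

*Step 2: integrability of the numerator.* For small $|y|$ and measurable $\psi$ with $|\psi|\le1$,

$$\left\|\int_{\Omega_0}\psi(t)e_{t+\jmath y}\,dt\right\|_\Omega=O(\ln(1/|y|)).$$

Apply (7) with $n=\lceil y^{-2}\rceil$. Since $\kappa_n=O(\ln n)$, we obtain, uniformly in $\psi$,

$$\left\|\int_{\Omega_0}\psi(t)F(t+\jmath y)\,dt\right\|_\infty=O(\ln^2(1/|y|)).$$

Let $f_i$ be a Taylor coefficient of an entry of $F$, and choose $\psi$ so that $\psi f_i=|f_i|$. Then $\int_{\Omega_0}|f_i(t+\jmath y)|\,dt=O(\ln^2(1/|y|))$, which is integrable in $y$. The coefficients of $P$ are combinations of finitely many $f_i$ with bounded weights. By Fubini's theorem,

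$$\int_{-1}^1\|P(t+\jmath y,\cdot)\|_\infty\,dy<\infty\tag{8}$$

for almost every $t\in\Omega_0$. Fix such a $t$ at which Lemma 3.1 also holds.

*Step 3: the test systems.* Choose $\delta\in(0,1)$ so small that, for $0<y\le\delta$, the polynomials $Q(t\pm\jmath y,\cdot)$ are uniformly bounded away from zero on $X_\mp$. For large $n$, put

$$u_n=\int_{\varepsilon_n}^\delta p_{t,y}\frac{dy}y=\ln\frac{\delta+\jmath(x-t)}{\varepsilon_n+\jmath(x-t)},\qquad v_n=\int_{\varepsilon_n}^\delta p_{t,-y}\frac{dy}y.$$

On $\Omega$ we have $v_n=\bar u_n$ and $|\operatorname{Im}u_n|\le\pi/2$. Therefore

$$\|u_n-v_n\|_\Omega\le\pi,\qquad(u_n+v_n)(t)=2\ln(\delta/\varepsilon_n).$$

Let $\tilde u_n,\tilde v_n\in V_n$ be the approximants in (7). By (8) and $F=P/Q$, the sequence $\mathscr M\tilde u_n$ is uniformly bounded on $X_-$, and $\mathscr M\tilde v_n$ is uniformly bounded on $X_+$. Both are also bounded at each fixed point of $\mathbb D$. Hence, uniformly on $\overline{\mathbb D}$,

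$$\mathscr M(\tilde u_n+\tilde v_n)=\chi\,\mathscr M(\tilde u_n-\tilde v_n)+O(1).\tag{9}$$

Applying (2) to the left side gives

$$2\ln(\delta/\varepsilon_n)\le\|\mathscr M(\tilde u_n-\tilde v_n)\|_\infty+O(1)\le\pi\kappa_n+O(1).\tag{10}$$

Substituting $\varepsilon_n=(\ln n)^2/n$ completes the proof. ∎

### D. Real Systems (LF Case)

**Theorem 3.5.** *Every real bounding mapping satisfies $\limsup\kappa_n/\ln n\ge2/\pi$. If $U=\mathbb C\setminus\Omega$, it also satisfies $\kappa_n\ge n-2$ for all $n\ge6$.*

**Proof.** Write a mapped system as $F_1+\jmath F_2$ with real-rational $F_1,F_2$. Replacing it by $\begin{bmatrix}F_1&-F_2\\F_2&F_1\end{bmatrix}$ preserves its norm, so we may assume that mapped systems are real.

Extend $\mathscr M$ complex-linearly to $\mathcal R(U)$. Then $\mathscr M(g^\#)(z)=\overline{\mathscr Mg(\bar z)}$, with entrywise conjugation. For bounded matrix functions $F$ on $\overline{\mathbb D}$ and scalar functions $g$ on $\Omega$, define

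$$N(F)=\sup_{\theta,z}\left\|e^{\jmath\theta}F(z)+e^{-\jmath\theta}\overline{F(\bar z)}\right\|,\qquad N_\Omega(g)=\max_{x\in\Omega}\big(|g(x)|+|g(-x)|\big).$$

Apply the real bounds to $e^{\jmath\theta}g+e^{-\jmath\theta}g^\#$ and maximize over $\theta$. For $g$ of order at most $m$, this gives

$$N_\Omega(g)\le N(\mathscr Mg)\le\kappa_{2m}N_\Omega(g).\tag{11}$$

Each new norm lies between the supremum norm and twice that norm. Thus $2\mathscr M$ is a complex bounding mapping with conservatism at most $4\kappa_{2m}$ at order $m$, and the earlier constructions apply to it. Also $N(\chi F)=N(F)$, since a relative sign at $z$ and $\bar z$ is absorbed by shifting $\theta$ by $\pi/2$.

For the first claim, we may assume $\kappa_n=O(\ln n)$. Since $t>\frac14$, we have $|u_n|,|v_n|\le4\delta$ on $[-1,0]$, and so $N_\Omega(u_n-v_n)\le\pi+8\delta$. Equations (7), (9) and (11) give

$$2\ln(\delta/\varepsilon_n)\le(\pi+8\delta)\kappa_{2n}+O(1).$$

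Divide by $\ln n$, let $n\to\infty$, and then let $\delta\to0$.

For the second claim, assume $\kappa_n<\infty$. Put $m=\lfloor n/2\rfloor\ge3$ and $y_k=(-\eta)^k$ for $0\le k<m$. Apply Lemma 3.2 to these $y_k$, and define

$$g_\varepsilon=p_{t,\varepsilon}\prod_{k=1}^{m-1}(1-2p_{t,\varepsilon y_k})=\sum_{k=0}^{m-1}d_k\,p_{t,\varepsilon y_k},\qquad h_\varepsilon=\sum_{k=0}^{m-1}(-1)^kd_k\,p_{t,\varepsilon y_k}.$$

The $d_k$ do not depend on $t$ or $\varepsilon$. Computing residues shows that $d_0\to1$ and $d_k\to2(-1)^k$ for $k\ge1$ as $\eta\to0$. We have $N_\Omega(g_\varepsilon)\le1+4\varepsilon$, and Lemma 3.2 gives

$$\mathscr M\langle h_\varepsilon\rangle_\nu=\chi\,\mathscr M\langle g_\varepsilon\rangle_\nu+o(1).$$

Evaluating $h_\varepsilon$ at $t$ and using (11), we get $|\sum(-1)^kd_k|\le\kappa_{2m}$. Letting $\eta\to0$ yields $\kappa_n\ge2m-1\ge n-2$. ∎

## IV. Error Bounds in Model Order Reduction

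The best possible use of the first inequality in (1) is to minimize the mapped error and evaluate it exactly. To measure the remaining loss, let $\beta_{n,r}$, for $0\le r<n$, be the least constant such that

$$\inf_{g_r}\|\mathscr M(g-g_r)\|_\infty\le\beta_{n,r}\inf_{g_r}\|g-g_r\|_\Omega$$

for every $g\in\mathcal R(U)$ of order at most $n$. Both infima run over $g_r\in\mathcal R(U)$ of order at most $r$. Clearly $\beta_{n,r}\le\kappa_{n+r}$.

**Theorem 4.1.** *Let $\mathscr M$ be a complex bounding mapping on $\mathcal R(U)$ whose conservatism is finite at every order.*

*a) If $U=\mathbb C\setminus\Omega$, then $\beta_{n,r}\ge n-r$.*

*b) For any $U$ and fixed $r$, $\limsup_{n\to\infty}\beta_{n,r}/\ln n\ge1/\pi$.*

**Proof.** Fix $H\in\mathcal R(U)$ of order exactly $r$, with denominator $d$. The space $\mathcal W=\{a/d^2:\deg a\le2r\}$ is finite-dimensional and contains the constants. We claim that every $g\in\mathcal R(U)$ of order at most $n-r$ admits $w\in\mathcal W$ with

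$$\|\mathscr M(g+w)\|_\infty\le\beta_{n,r}\|g\|_\Omega.\tag{12}$$

The system $g+LH$ has an order-$r$ approximation with error $\|g\|_\Omega$. So there is $H_L$ of order at most $r$ such that $w_L=LH-H_L$ satisfies (12) up to an additive $1/L$. By (2), $w_L$ stays bounded on $\Omega$ as $L\to\infty$, and therefore $H_L/L\to H$.

Normalize the denominator $d_L$ of $H_L$ by $\|d_L\|_\Omega=1$. Along a subsequence, $d_L$ converges to a nonzero polynomial of degree at most $r$ that clears the poles of $H$. This limit is a constant multiple of $d$. The polynomials $w_Ldd_L$ are bounded and have degree at most $2r$, so a further subsequence of $w_L$ converges uniformly to some $w\in\mathcal W$. Since $\kappa_{4r}<\infty$, also $\mathscr Mw_L\to\mathscr Mw$. This proves (12).

Next, suppose that $F_\nu$ is bounded in $\mathcal A$ and tends pointwise to zero in $\mathbb D$. For any $w_\nu\in\mathcal W$,

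$$\limsup\|F_\nu\|_\infty\le2\limsup\|F_\nu+\mathscr Mw_\nu\|_\infty.\tag{13}$$

Indeed, if the last upper limit is a finite number $b$, then $\mathscr Mw_\nu$ is bounded in a finite-dimensional space. Pointwise convergence shows that each of its limit points has norm at most $b$. The triangle inequality gives (13).

a) Use the functions in the proof of Theorem 3.3, with $n-r$ in place of $n$. Average (12) for $g_\varepsilon^\pm$, and apply (13) to $F_\nu=\mathscr M\langle g_\varepsilon^\pm-1\rangle_\nu$. This gives $\limsup\|F_\nu\|_\infty\le2\beta_{n,r}$ for both signs. By (6) and (2), applied to $\langle h_\varepsilon-1\rangle_\nu$, we obtain $2|\gamma|\le2\beta_{n,r}$. As $\eta\to0$, the limit of $|\gamma|$ is at least $n-r$.

b) Suppose that $\beta_{n+r,r}\le b\ln n$ for all large $n$. Equations (12) and (2) imply

$$\kappa_n\le\beta_{n+r,r}+\kappa_{2r}(1+\beta_{n+r,r})=O(\ln n).$$

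The proof of Theorem 3.4 therefore applies. The sequence $F_n=\mathscr M(\tilde u_n-\tilde v_n)/\ln n$ is bounded and tends pointwise to zero in $\mathbb D$. By (10), $\liminf\|F_n\|_\infty\ge2$. Equations (12) and (13) now give $2\le2\pi b$. ∎

**Remark 4.2.** For $\mathscr J$, Theorem 2.3 gives $\beta_{n,r}\le2(n+r)+1$ in general and $\beta_{n,r}\le\frac2\pi\ln(n+r)+8$ on stable systems. For fixed $r$, both growth rates in Theorem 4.1 are thus sharp, with leading constants determined within a factor of two.

## V. Illustrating Examples

**Example 5.1 (Tuning the PFD parameter).** Take the band $|\omega|\le1$ and the real stable system

$$G(s)=\frac\varepsilon{s+\varepsilon}+\frac1{(s+\varepsilon)^2+4},\qquad0<\varepsilon\le\tfrac15.$$

Its in-band gain is at most $4/3$. By (3), the upper type PFD bound is the maximum of $|G|$ on the disc $|s|^2-2\rho\operatorname{Re}s\le1$.

The mapped system can be stable only if the pole $-\varepsilon$ lies outside this disc, which forces $2\rho\varepsilon>1-\varepsilon^2$. The point $s_0=4\varepsilon+2\jmath$ then lies inside, since

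$$|s_0|^2-2\rho\operatorname{Re}s_0<20\varepsilon^2<1.$$

Hence, for every admissible $\rho$, the PFD bound is at least

$$|G(s_0)|\ge\frac1{21\varepsilon}-\frac\varepsilon2.$$

This diverges as $\varepsilon\to0$, whereas the bound given by $\mathscr J$ never exceeds $28/3$.

**Example 5.2 (Unstable mapped systems).** The linear mapping $g\mapsto g(\frac12(z+z^{-1}))$ has rational values, and their maximum modulus on $\mathbb T$ is exactly $\|g\|_\Omega$. Half of their poles lie in $\mathbb D$. So stability of the mapped system cannot be dropped from the lower bounds.

**Example 5.3 (Infinite-dimensional mapped systems).** Let $E\subset\mathbb T$ be a Cantor set of measure zero, and let $\psi:E\to\Omega$ be a continuous surjection. The linear Rudin–Carleson theorem [15] gives a linear, norm-preserving extension operator from $C(E)$ to the disc algebra. Applied to $g\circ\psi$, it produces a function in $\mathcal A$ of norm exactly $\|g\|_\Omega$. So rationality of the mapped system cannot be dropped either.

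## VI. Conclusions and Future Work

The unbounded conservatism of the upper type PFD bounded real lemma can be reduced to $2n+1$ in general, and to $\frac2\pi\ln n+8$ on stable systems. Among linear mappings into stable finite-dimensional systems, the first factor is exactly optimal for complex systems and $n\ge3$, and the second has the optimal leading constant. Extra states, inputs and outputs do not improve these values.

Our lower bounds concern one mapping applied to a whole class of systems. They do not cover an arbitrary rule that selects a new mapping for each system, although Example 5.1 shows that selecting $\rho$ in (3) is not enough. The best constants in Theorem 4.1 remain open.

## References

[1] X. Du and P. Benner, "Finite-frequency model order reduction of linear systems via parameterized frequency-dependent balanced truncation," arXiv:1602.04408, 2016.

[2] D. F. Enns, "Model reduction with balanced realizations: An error bound and a frequency weighted generalization," *Proc. 23rd IEEE Conf. Decision and Control*, 1984.

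[3] K. Glover, "All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds," *Int. J. Control*, vol. 39, 1984.

[4] T. Iwasaki and S. Hara, "Generalized KYP lemma: Unified frequency domain inequalities with design applications," *IEEE Trans. Automat. Control*, vol. 50, 2005.

[5] X. Du and P. Benner, "Balanced truncation of linear time-invariant systems over finite-frequency ranges," arXiv:1602.04402, 2016.

[6] A. Borghi, T. Breiten and S. Gugercin, "Balanced truncation with conformal maps," arXiv:2405.15656, 2024.

[7] S. W. Ellacott, "On the Faber transform and efficient numerical rational approximation," *SIAM J. Numer. Anal.*, vol. 20, 1983.

[8] L. N. Trefethen and M. H. Gutknecht, "The Carathéodory–Fejér method for real rational approximation," *SIAM J. Numer. Anal.*, vol. 20, 1983.

[9] J. M. Anderson and J. Clunie, "Isomorphisms of the disc algebra and inverse Faber sets," *Math. Z.*, vol. 188, 1985.

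[10] A. A. Gonchar and L. D. Grigoryan, "On estimates of the norm of the holomorphic component of a meromorphic function," *Math. USSR-Sb.*, vol. 28, 1976.

[11] E. Landau, "Abschätzung der Koeffizientensumme einer Potenzreihe," *Arch. Math. Phys.*, vol. 21, 1913.

[12] E. W. Cheney, *Introduction to Approximation Theory*. McGraw-Hill, 1966.

[13] F. R. Gantmacher, *The Theory of Matrices*, vol. 2. Chelsea, 1959.

[14] J. B. Garnett, *Bounded Analytic Functions*. Academic Press, 1981.

[15] E. Michael and A. Pełczyński, "A linear extension theorem," *Illinois J. Math.*, vol. 11, 1967.
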